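\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Designing observable graphs by edge coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract. {A directed graph with colored edges is \emph{observable} if
the colors along any long enough path determine where the path ends.
Jungers and Blondel proved that two related design problems are
NP-complete, and left open the problem of making a graph observable
with the fewest edge colors. We prove that it is NP-complete for every
fixed number $k\geq2$ of colors. For every such $k$ it is also NP-hard
to approximate the best localization time within any constant factor.
On the positive side, we give a randomized polynomial time algorithm
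that approximates the minimal number $k^*$ of colors within a factor
$O(\min\{k^*,\Delta^2,n^{1/3}\})$, where $n$ is the number of nodes and
$\Delta$ is the maximal out-degree. For bounded out-degree this factor
is constant, while a factor below $3/2$ is NP-hard already for
$\Delta=2$. The algorithm rests on a lower bound $\lambda$ obtained by
counting outgoing edges and closed paths. When every node has an
incoming edge, $5\lambda^2$ colors suffice to localize the agent in
logarithmic time, and we show that the exponent $2$ cannot be lowered,
whatever time is allowed.}\\

\section{Introduction}

An agent walks on a directed graph of which it has a map, and perceives
only the colors of the edges that it crosses. Following Jungers and
Blondel \cite{JB}, the colored graph is called \emph{observable} if, for
some $T$, the last $T$ colors always tell the agent where it is. The
least such $T$ is the \emph{localization time}. Suppose now that the
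graph is given and that the colors are ours to choose. How many do we
need, and how fast can localization be made?

Take for instance a directed cycle on $n$ nodes. With one dashed edge
and $n-1$ solid edges it is observable, with localization time $n-1$.
If $n$ is a power of two, the same two colors arranged in a de Bruijn
sequence bring the time down to $\log_2n$. Now put a loop at every
node. The out-degree is only two, yet $n$ colors are needed, since an
agent may stay on one loop forever. Thus many short cycles can force
many colors, just as a large out-degree does.

Jungers and Blondel characterized observable graphs, showed how to
recognize them in polynomial time, and proved that the localization
time is quadratic in the worst case. They also proved NP-completeness
for two design problems: coloring the \emph{nodes} to obtain
observability, and coloring the edges to obtain the weaker property of
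\emph{partial} observability. Their paper ends with three questions.
The first is whether coloring the edges to obtain observability is
NP-complete. The second is how to approximate the minimal number $k^*$
of colors. The third is how to minimize the localization time for a
given number of colors.

In this paper we settle the first question and give both algorithms and
hardness results for the other two. We prove that edge coloring for
observability is NP-complete for every fixed number $k\geq2$ of colors,
on strongly connected graphs of out-degree at most $k$. The best
localization time with $k$ colors is NP-hard to approximate within any
constant, even when an observable coloring is supplied. In the other
direction, a coloring within a factor
\[
O\bigl(\min\{k^*,\ \Delta^2,\ n^{1/3}\}\bigr)
\]
of the minimal number of colors can be found in expected polynomial
time, where $\Delta$ is the maximal out-degree. If every node has an
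incoming edge and $k\geq k^*$, then with $5k^4$ colors one can
efficiently localize the agent at least as fast as the best coloring
with $k$ colors does. These algorithms compare $k^*$ with a parameter
$\lambda$ that measures the two obstacles met above. We prove that
$\lambda\leq k^*\leq5\lambda^2$, and that there are graphs with
$k^*=\lambda^{2-o(1)}$.

The closest later work that we know of is that of Chilenski et al.\
\cite{CCDKR}. They compare several notions of observability, and prove
NP-completeness for a different design problem, in which indicator
nodes are inserted to obtain partial a posteriori observability. To our
knowledge the three questions above have remained open.

In automata theory, observable graphs correspond to deterministic local
automata, whose delay can be quadratic even with two letters \cite{BS}.
Our problem is thus a relative of road coloring \cite{Tra}, where a
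single word is required to determine the position. A variant of road
coloring for complete reachability has recently been shown to be
NP-complete for fixed alphabets \cite{VZ}.

In symbolic dynamics, Krieger's embedding theorem \cite{Kri} shows that
entropy and the numbers of periodic points govern embeddings into a
full shift. Our condition on closed paths is his condition on periodic
points. His codes, however, may read a long stretch of the path to
produce one symbol, whereas a color depends on a single edge.

Our upper bounds are in the spirit of the probabilistic construction of
nonrepetitive colorings in \cite{AGHR}. The additional difficulty here
is that paths may revisit nodes and that in-degrees are unbounded. The
lower bound $\lambda^{2-o(1)}$ is a Ramsey property of a sparse random
graph, in the tradition of \cite{RR}. Its proof borrows the
conditioning argument of information-theoretic de Finetti theorems
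\cite{BGK}; see \cite{KS} for a related use of entropy in random
graphs.

Section \ref{sec-char} relates $k^*$ to $\lambda$, and Section
\ref{sec-algo} gives the approximation algorithms. The hardness results
are in Section \ref{sec-np}, which needs only the definitions of
Section \ref{sec-char}. Section \ref{sec-conc} lists what remains open.

\section{Characterizing the number of colors}\label{sec-char}

Let $G=(V,E)$ be a directed graph with $n\geq2$ nodes, adjacency matrix
$A$ and maximal out-degree $\Delta$. Loops are allowed, parallel edges
are not, and a path may repeat nodes and edges. A \emph{coloring} gives
one color to each edge. (Several colors per edge are allowed in
\cite{JB}, but keeping only one of them never hurts.) Its localization
time is the least $T$ such that any two paths of length $T$ with the
same color sequence end at the same node. We write $k^*$ for the least
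number of colors in an observable coloring.

\emph{We assume throughout that every node has an incoming edge.} This
is no restriction as far as $k^*$ is concerned. Indeed, after $n$ steps
a path only visits nodes that can be reached from a cycle, and so the
other nodes can be deleted.

A coloring is \emph{deterministic} if the edges leaving each node have
distinct colors. A \emph{pair} of length $t\geq1$ consists of two paths
$u_0,\dots,u_t$ and $v_0,\dots,v_t$ with $u_i\neq v_i$ for all $i$. The
pair is \emph{closed} if both paths are closed, and \emph{ambiguous} if
they have the same color sequence. In these terms, Theorem 1 of
\cite{JB} states that \emph{a coloring is observable if and only if it
is deterministic and has no closed ambiguous pair}.

An ambiguous pair of length $T$ forces the localization time to exceed
$T$. Conversely, a deterministic coloring with no such pair has
localization time at most $T$, because two equally colored paths that
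meet stay together. Ambiguous pairs are the paths of an auxiliary graph
on the couples of distinct nodes \cite{JB}. Hence a closed one, or one
of given length, can be found in polynomial time if it exists.

Let $\lambda$ be the least integer such that
\[
\Delta\leq\lambda\qquad\text{and}\qquad
\tr A^t\leq\lambda^t\quad(1\leq t\leq2n).
\]
Here $\tr A^t$ is the number of closed paths of length $t$. Clearly
$\lambda$ can be computed in polynomial time.

For $K\geq\Delta$, the \emph{random coloring} with $K$ colors is
defined as follows. Number the edges leaving each node $0,1,2,\dots$,
choose independent uniform elements $h(v)\in\Z_K$, and give the color
$h(v)+j$ to the edge number $j$ leaving $v$. This coloring is always
deterministic.

\begin{theo}\label{th-square}
We have $\lambda\leq k^*\leq5\lambda^2$. More precisely, if
$K\geq5\lambda^2$ and $(K/\Delta^2)^T\geq4n^2$, then with probability
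at least $1/8$ the random coloring with $K$ colors is observable with
localization time at most $T$.
\end{theo}

\begin{proof}
An observable coloring with $k$ colors is deterministic, so
$k\geq\Delta$. If two closed paths have the same color sequence, then
by repeating them we see that they start at the same node, and by
determinism they coincide. Hence $\tr A^t\leq k^t$ for all $t$, and
$\lambda\leq k^*$.

For the upper bound, say that a node \emph{occurs} at time $j$ in a
pair if it equals $u_j$ or $v_j$. A pair of length $t$ is \emph{free}
if, for every $i<t$, at least one of $u_i,v_i$ occurs at no time $j$
with $i<j<t$. These $t$ nodes are distinct, so $t\leq n$. Ambiguity is
a system of $t$ equations, the $i$th of which prescribes
$h(u_i)-h(v_i)$. For a free pair, each equation contains a variable
that is absent from the later ones. A free pair is therefore ambiguous
with probability exactly $K^{-t}$.

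A pair is \emph{returning} if both $u_0$ and $v_0$ occur at positive
times. If a pair of length $t$ fails to be free at the index $i$, its
restriction to the time interval $[i,t-1]$ is a shorter returning pair.
Taking a shortest returning restriction, we see that every pair either
is free or contains a pair that is both free and returning.

Let us count the free returning pairs of length $t$. Let $u_0$ occur at
time $a\geq1$ and $v_0$ at time $b\geq1$. Freeness gives
$\max(a,b)=t$, so there are $2t-1$ choices for $(a,b)$. For each choice
there are four cases.
\begin{itemize}
\item If $u_0=u_a$ and $v_0=v_b$, both paths begin with a closed path.
There are at most $\lambda^{a+b}\Delta^{2t-a-b}$ such pairs.
\item If $u_0=v_a$ and $v_0=u_b$, then $u_0,\dots,u_b,v_1,\dots,v_a$
is a closed path of length $a+b\leq2n$, and the same bound holds.
\item If $u_0=u_a$ and $v_0=u_b$, there are at most
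$\lambda^a\Delta^{t-a}$ choices for $u$. They determine $v_0$, and
leave at most $\Delta^t$ choices for $v$.
\item The case $u_0=v_a$, $v_0=v_b$ is symmetric to the previous one.
\end{itemize}
Each case gives at most $\lambda^{2t}$ pairs. Up to exchanging the two
paths, there are thus at most $2(2t-1)\lambda^{2t}$ free returning
pairs of length $t$, and at most $n^2\Delta^{2T}/2$ free pairs of
length $T$. The probability that some pair of length $T$ is ambiguous
is at most
\[
\sum_{t\geq1}2(2t-1)5^{-t}+\frac{n^2}{2}\Bigl(\frac{\Delta^2}{K}\Bigr)^T
\leq\frac34+\frac18 .\qedhere
\]
\end{proof}

So the quadratic localization times of \cite{JB,BS} can always be
avoided by recoloring with polynomially more colors.

\begin{corr}\label{cor-time}
Let $k\geq k^*$. In expected polynomial time one can find a coloring
with at most $5k^2$ colors and localization time at most
$\lceil\log_2(2n)\rceil$. One can also find a coloring with at most
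$5k^4$ colors and localization time at most $\lceil\log_kn\rceil$, and
no coloring with $k$ colors has a smaller time than this bound.
\end{corr}

\begin{proof}
Every node is the end of a path of any given length. Hence a coloring
with $k$ colors and localization time $T$ satisfies $k^T\geq n$; in
particular $k\geq2$. Since $\Delta\leq\lambda\leq k$, both choices of
$K$ and $T$ satisfy the hypotheses of Theorem \ref{th-square}. We draw
random colorings until one succeeds.
\end{proof}

The square in Theorem \ref{th-square} comes from the fact that the two
paths of a pair branch independently. One might hope that a carefully
chosen coloring avoids it. The next result shows that in general none
does.

\begin{theo}\label{th-lower}
Fix $0<\alpha\leq1/5$ and $0<\varepsilon<1$, and put $d=n^\alpha$. Let
the edges of $G$ be obtained by drawing $m=\lfloor nd\rfloor$
independent uniform elements of $V\times V$, ignoring repetitions. With
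probability tending to $1$ as $n\to\infty$, every node has an incoming
edge, $\lambda\leq d^{1+\varepsilon}$ and $k^*>d^{2-\varepsilon}$.
Consequently no bound $k^*=O(\lambda^c)$ with $c<2$ holds for all
graphs.
\end{theo}

\begin{proof}
Logarithms are natural unless a base is shown, and $n$ is large. By
Chernoff's bound, with probability $1-o(1)$ every node has an incoming
edge and $\Delta\leq2d$. Then $\tr A^t\leq n\Delta^t\leq(4d)^t$ for
$t\geq\log_2n$. A closed path of length $t$ has one of at most $t^t$
patterns of equalities among its nodes, and it has at least as many
distinct edges as distinct nodes. Any $j$ given edges are all present
with probability at most $(d/n)^j$. Hence $\E\tr A^t\leq(td)^t$.
Markov's inequality, summed over $t<\log_2n$, now gives
$\lambda\leq\lceil d\log^2n\rceil$ with probability $1-o(1)$.

To bound $k^*$ from below, put
\[
K=\lfloor d^{2-\varepsilon}\rfloor,\quad B=\lceil\log^2n\rceil,\quad
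b=\lfloor m/B^2\rfloor,\quad\delta=\frac b{4n},\quad
\ell=\Bigl\lceil\frac4{\alpha\varepsilon}\Bigr\rceil .
\]
Then $\delta\leq d$ and $K/\delta^2\leq d^{-\varepsilon/2}$, and we
have
\begin{equation}\label{eq-par}
\delta\leq K\leq\delta^2,\qquad K^2\delta\leq n,\qquad
(K/\delta^2)^\ell\leq1/(n\delta).
\end{equation}
A \emph{colored edge} is a couple $(e,c)$ with $e\in V\times V$ and $c$
one of $K$ colors. A \emph{twin} is a set of $2\ell$ colored edges that
form two cycles of length $\ell$, on $2\ell$ distinct nodes, with the
same color sequence. An observable coloring contains no twin. We first
treat colors that are drawn independently.

\smallskip
\emph{Claim. There is $\gamma>0$, depending only on $\ell$, with the
following property. For each $e\in V\times V$ let $\mu(\cdot\mid e)$ be
any distribution on the colors, and put $\nu(e,c)=\mu(c\mid e)/n^2$.
Then $b$ independent samples from $\nu$ contain no twin with
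probability at most $2\exp(-\gamma b)$.}
\smallskip

The claim is proved in Steps 1 to 3, where implicit constants depend
only on $\ell$. Step 4 reduces arbitrary colorings to it.

\emph{Step 1: a random twin.} Let $x=(x_i)_{i\in\Z_\ell}$ be
independent uniform nodes. Given $x$, draw the colors $w_i$
independently from $\mu(\cdot\mid x_i,x_{i+1})$. Let $y$ be a
conditionally independent copy of $x$ given $w$, so that $(y,w)$ and
$(x,w)$ have the same law. We write $P$ for the conditional
probability mass functions of this law.

For $U\subseteq\Z_\ell$ let $U^+=\{i:i\in U\text{ or }i+1\in U\}$, the
indices of the edges that touch $U$. Put $a=2^{\ell+4}$, and call
$(y,w)$ \emph{typical} if, for all $U$,
\begin{equation}\label{eq-typ}
P(y_U\mid w)\leq a^2K^{|U^+|}n^{-|U|}
\prod_{i\in U^+}\mu(w_i\mid y_i,y_{i+1}).
\end{equation}
By Bayes' rule,
\[
P(y_U\mid y_{U^c},w)=
\frac{n^{-|U|}\prod_{i\in U^+}\mu(w_i\mid y_i,y_{i+1})}
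{P(w_{U^+}\mid y_{U^c})}.
\]
As $w_{U^+}$ takes at most $K^{|U^+|}$ values, the denominator is
smaller than $K^{-|U^+|}/a$ with probability at most $1/a$. The ratio
$P(y_U\mid w)/P(y_U\mid y_{U^c},w)$ has expectation at most $1$, so it
exceeds $a$ with probability at most $1/a$. Summing over $U$, we find
that $(x,w)$ and $(y,w)$ are both typical with probability at least
$3/4$.

By (\ref{eq-typ}) with $U=\{j\}$, the probability that $(y,w)$ is
typical and $y_j=x_i$ is at most $a^2K^2/n=o(1)$. Repetitions within
$x$ or within $y$ also have probability $o(1)$. So, with probability at
least $1/2$, both couples are typical and all $2\ell$ nodes are
distinct. Conditionally on this event, $(x,y,w)$ defines a twin. Let
$\pi$ be the law of this twin.

\emph{Step 2: the law $\pi$ is well spread.} For a set $S$ of colored
edges put
\[
p(S)=\prod_{(e,c)\in S}\frac\delta n\,\mu(c\mid e).
\]
We show that for every nonempty subset $S$ of a twin,
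\begin{equation}\label{eq-spread}
\pi\{Q:S\subseteq Q\}=O\bigl(p(S)/b\bigr).
\end{equation}
There are $O(1)$ ways to assign the elements of $S$ to distinct places
on the cycles $x$ and $y$. Fix one, and let $I,J\subseteq\Z_\ell$ be the
indices of the edges used on $x$ and on $y$. By symmetry we may assume
$|J|\leq|I|$. Let $\kappa(I)$ be the number of maximal arcs of
consecutive indices in $I$, with $\kappa(\emptyset)=\kappa(\Z_\ell)=0$.
The edges indexed by $I$ have $|I|+\kappa(I)$ ends. The set
$U=J\cup(J+1)$ satisfies $|U|=|J|+\kappa(J)$ and
$|U^+|\leq|J|+2\kappa(J)$.

The colored edges prescribed on $x$ appear with probability at most
$n^{-|I|-\kappa(I)}$ times the product of their values of $\mu$. Given
$(x,w)$, we bound the probability that $(y,w)$ is typical and carries
its prescribed colored edges by (\ref{eq-typ}), where we keep only the
factors $\mu$ with index in $J$. The fixed assignment thus contributes
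at most $2a^2p(S)\,\theta$, where
\[
\theta=n^{-\kappa(I)}\,(K^2/n)^{\kappa(J)}\,K^{|J|}\,\delta^{-|I|-|J|}.
\]
We check with (\ref{eq-par}) that $\theta\leq1/(n\delta)=4/b$. If
$I=\Z_\ell$, then $\theta\leq(K/\delta)^{|J|}\delta^{-\ell}
\leq(K/\delta^2)^\ell$. Otherwise $\kappa(I)\geq1$. If then $J$ is
empty, the bound is immediate. If $J$ is not empty, then
$\kappa(J)\geq1$, and we use $K^2/n\leq1/\delta$ and
$K^{|J|}\leq\delta^{|I|+|J|}$. This proves (\ref{eq-spread}).

\emph{Step 3: proof of the claim.} Let $\Gamma$ contain each colored
edge $(e,c)$ independently with probability $\delta\mu(c\mid e)/n$, so
that $\Pr[S\subseteq\Gamma]=p(S)$. We use Janson's inequality in its
weighted form \cite[Remark 3]{RW}: if
$X=\sum_Qc_Q\mathbf 1[Q\subseteq\Gamma]$ with all $c_Q>0$, then
\[
\Pr[X=0]\leq\exp\Bigl(-\frac{(\E X)^2}{2\Sigma}\Bigr),\qquad
\Sigma=\sum_{Q\cap Q'\neq\emptyset}c_Qc_{Q'}\,p(Q\cup Q'),
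\]
where the sum is over ordered couples and includes $Q=Q'$. Take
$c_Q=\pi(Q)/p(Q)$ on the support of $\pi$. Then $\E X=1$, and by
(\ref{eq-spread}),
\[
\Sigma=\sum_{Q\cap Q'\neq\emptyset}\frac{\pi(Q)\pi(Q')}{p(Q\cap Q')}
\leq\sum_Q\pi(Q)\sum_{\emptyset\neq S\subseteq Q}
\frac{\pi\{Q':S\subseteq Q'\}}{p(S)}=O(1/b).
\]
So $\Gamma$ has no twin with probability at most $\exp(-\gamma b)$.

Now draw from $\nu$ a Poisson number of samples, with mean $b/2$. Each
$(e,c)$ appears independently, with probability
$1-\exp(-2\delta\mu(c\mid e)/n)\geq\delta\mu(c\mid e)/n$, so these
samples can be coupled to contain $\Gamma$. Their number is at most $b$
with probability at least $1/2$, and the claim follows.

\emph{Step 4: arbitrary colorings.} For every graph on $V$ fix a
coloring with $K$ colors, without a twin if this is possible. Let
$\beta$ be the probability that it is possible for $G$. It remains to
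show that $\beta=o(1)$.

Let $E_1,\dots,E_m$ be the edges drawn, $C_i$ the color of $E_i$, and
$Y_i=(E_i,C_i)$. The coloring depends only on the set of edges, so the
sequence $(Y_i)$ is exchangeable. In particular the conditional
entropies $H_i=H(Y_i\mid Y_1,\dots,Y_{i-1})$ are nonincreasing. Put
$\eta=\log K/(B-1)=o(1)$. For $s\leq Bb$, the edges
$E_{s+1},\dots,E_m$ are independent of $E_1,\dots,E_s$, and
conditioning also on $C_1,\dots,C_s$ lowers their joint entropy by at
most $s\log K$. By subadditivity and exchangeability,
\begin{equation}\label{eq-ent}
H(E_{s+1}\mid Y_1,\dots,Y_s)\geq\log n^2-\frac{s\log K}{m-s}
\geq\log n^2-\eta .
\end{equation}
Hence $H_1-H_{Bb+1}\leq\log K+\eta=B\eta$, and there is
$s\in\{0,b,\dots,(B-1)b\}$ with $H_{s+1}-H_{s+b+1}\leq\eta$.

Let $Z=(Y_1,\dots,Y_s)$, and let $P_Z$ be the law of
$(Y_{s+1},\dots,Y_{s+b})$ given $Z$. Let $\mu_Z(\cdot\mid e)$ be the
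law of $C_{s+1}$ given $Z$ and $E_{s+1}=e$ (arbitrary if this event is
null), and define $\nu_Z$ from $\mu_Z$ as in the claim. All the
$Y_{s+i}$ have the same law given $Z$. So the relative entropy
satisfies
\begin{align*}
\E\,D(P_Z\,\|\,\nu_Z^{\otimes b})
&=b\bigl(\log n^2+H(C_{s+1}\mid E_{s+1},Z)\bigr)-\sum_{i=1}^bH_{s+i}\\
&\leq b\bigl(\log n^2-H(E_{s+1}\mid Z)+H_{s+1}-H_{s+b+1}\bigr),
\end{align*}
which is at most $2\eta b$ by (\ref{eq-ent}). For any laws $P,P'$ and
any event $F$, the data processing inequality gives
$D(P\|P')\geq P(F)\log(1/P'(F))-\log2$. Let $F$ be the event that the
$b$ colored edges contain no twin. Then $\E P_Z(F)\geq\beta$, and the
claim yields
\[
\beta\,(\gamma b-\log2)\leq2\eta b+\log2 .
\]
Thus $\beta=o(1)$.
\end{proof}

\section{Finding observable colorings}\label{sec-algo}

Theorem \ref{th-square} approximates $k^*$ within a factor $5\lambda$.
This is poor when $\lambda$ is large, and we now improve on it in two
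situations. The first is when $\lambda$ is large compared with the
out-degree. The number of colors is then linear in $\lambda$, with no
assumption on the in-degrees.

We use the algorithmic local lemma of Moser and Tardos \cite{MT}.
Consider finitely many events determined by independent variables, and
numbers $0<x_F<1$ such that $\Pr[F]\leq x_F\prod(1-x_{F'})$ for every
event $F$, the product being over the other events that share a
variable with $F$. Start from a random assignment, and repeatedly
resample the variables of an arbitrary event that holds. Then the
expected number of resamplings until no event holds is at most
$\sum_Fx_F/(1-x_F)$.

\begin{theo}\label{th-degree}
An observable coloring with at most $128\Delta^2\lambda$ colors can be
found in expected polynomial time.
\end{theo}

\begin{proof}
Put $D=2\Delta$. If $\lambda<D^2$ we apply Theorem \ref{th-square}. So
assume $\lambda\geq D^2$, and consider the random coloring with
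$K=32D^2\lambda$ colors.

We first define a class of paths that can be counted backwards. Let
$\omega(v)$ be the sum of $D^{-j}$ over all paths ending at $v$, where
$j\geq0$ is the length of the path. The sum converges, since there are
at most $n\Delta^j$ paths of length $j$. It is the unique solution of
the linear system
\[
\omega(v)=1+\frac1D\sum_{(u,v)\in E}\omega(u),
\]
and so it can be computed in polynomial time. By induction on $j$,
\begin{equation}\label{eq-weight}
\sum_{\text{paths }u_0,\dots,u_j=v}\omega(u_0)\leq D^j\omega(v).
\end{equation}
Call a path $u_0,u_1,\dots$ \emph{tame} if
$\omega(u_j)\leq D^j\omega(u_0)$ for all $j$. Prefixes of tame paths
are tame. By (\ref{eq-weight}), at most $D^{2j}$ tame paths of length
$j$ end at a given node.

Call a pair of length $t$ \emph{critical} if both paths are tame and
$t$ is the first time at which both current nodes have already
occurred. As in Theorem \ref{th-square}, but with the equations taken
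in the opposite order, we have $t\leq n$, and the pair is ambiguous
with probability $K^{-t}$. This event depends on at most $2t$
variables, namely $h(u_i)$ and $h(v_i)$ for $i<t$.

From a closed ambiguous pair we can extract a critical ambiguous pair.
Indeed, rotate it so that $\omega(u_0)\omega(v_0)$ is maximal, and
extend it periodically. Then (\ref{eq-weight}) gives
\[
\omega(u_j)\leq\omega(u_0)\,\omega(v_0)/\omega(v_j)\leq D^j\omega(u_0),
\]
and the same holds for $v$. So both paths are tame, and it remains to
cut them at the first time when both nodes have already occurred.

We now count the critical pairs of length $t$ whose event involves a
given variable $h(z)$. Name the paths so that $z=u_i$ for some $i<t$.
There are at most $\sum_{i<t}D^{2i}\Delta^{t-i}\leq tD^{2t}$ choices
for $u$. If $v_t=u_j$ for some $j<t$, there are at most $tD^{2t}$
choices for $v$. If $v_t=v_j$ for some $j<t$, we choose first the
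closed path $v_j,\dots,v_t$ and then the tame path leading to it, which
gives at most $\sum_{j<t}\lambda^{t-j}D^{2j}$ choices. Since
$D^2\leq\lambda$, the total is at most $2t^2(D^2\lambda)^t$.

Give the value $x_F=(4/K)^t$ to the event $F$ that a given critical
pair of length $t$ is ambiguous. The sum of $x_F$ over the events
involving one variable is at most $\sum_{t\geq1}2t^28^{-t}<1/2$. The
product in the local lemma is therefore at least $2^{-2t}$, and its
hypothesis holds.

The algorithm looks for a closed ambiguous pair, extracts a critical
one, resamples its variables, and repeats. It stops after at most $n$
resamplings in expectation, and the final coloring is observable.
\end{proof}

The second situation is when $\lambda$ is large compared with
$n^{1/3}$. Here we use a freedom that node colorings do not have: some
edges can describe their head, and others their tail.

\begin{theo}\label{th-cube}
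An observable coloring with $O(n^{1/3}\lambda)$ colors can be found in
expected polynomial time.
\end{theo}

\begin{proof}
By Theorem \ref{th-square} we may assume $\lambda\geq n^{1/3}$. Put
$g=\lceil n^{1/3}\rceil$ and $j=\lceil12\lambda n^{-1/3}\rceil\geq12$.
Cut a uniformly random permutation of the nodes into
$\lceil n/g\rceil$ classes of size at most $g$. A given node has $j$ or
more out-neighbors in a given class with probability at most
\[
\binom\Delta j\Bigl(\frac gn\Bigr)^j
\leq\Bigl(\frac{e\Delta g}{jn}\Bigr)^j\leq n^{-j/3}\leq n^{-4}.
\]
So we quickly find a partition in which this never happens.

Order the nodes arbitrarily, and use three disjoint sets of colors.
Each loop gets a color of its own. An edge $(u,v)$ with $u<v$ is
colored by the class of $v$, together with the rank of $v$ among the
out-neighbors of $u$ in that class. An edge $(u,v)$ with $u>v$ is
colored by the rank of $u$ in its own class, together with the number
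of the edge among those leaving $u$. This coloring is deterministic and
uses at most $\lambda+j\lceil n/g\rceil+g\Delta=O(n^{1/3}\lambda)$
colors.

Every closed path contains a loop, or an increasing edge followed
cyclically by a decreasing one. In the first case the color identifies
the node. In the second case the two colors give the class and the rank
of the node between the two edges. Hence no closed pair is ambiguous.
\end{proof}

Since $\lambda\leq k^*$, keeping the best of the three colorings gives
the following.

\begin{corr}\label{cor-approx}
An observable coloring whose number of colors is within a factor
$O(\min\{k^*,\Delta^2,n^{1/3}\})$ of $k^*$ can be found in expected
polynomial time. The value $k^*$ is approximated within the same
factor, deterministically, by $\lambda$.
\end{corr}

\section{Design by edge coloring is NP-complete}\label{sec-np}

With node colors, two nodes are forced to differ as soon as they have a
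common predecessor, and the reduction in \cite{JB} is built on this.
Edges with different tails cannot be tied in this way. We use instead
the fact that, with $k$ colors, a node of out-degree $k$ offers every
color. An agent at such a node can imitate any other agent.

We reduce from the following gap version of graph coloring, due to
Zuckerman \cite{Zuc} after Feige and Kilian \cite{FK}. For every
$\varepsilon>0$, given an undirected graph $H$ with $N$ vertices, it is
NP-hard to distinguish the case where its chromatic number satisfies
$\chi(H)\leq N^\varepsilon$ from the case
$\chi(H)\geq N^{1-\varepsilon}$.

\begin{theo}\label{th-np}
For every fixed $k\geq2$, it is NP-complete to decide whether a
directed graph has an observable edge coloring with $k$ colors, even if
the graph is strongly connected and has out-degree at most $k$. In
particular, it is NP-hard to approximate $k^*$ within any factor
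smaller than $3/2$ on graphs of out-degree at most two.
\end{theo}

\begin{proof}
The problem is in NP because observability can be tested in polynomial
time. The reduction has two constant integer parameters $C,R\geq1$.
Here we only need $C=R=1$; other values serve in the next theorem. Put
$q=k^C$ and fix a rational $\varepsilon>0$ with $\varepsilon(C+1)<1/q$.
Let $H$ be an instance of the gap problem, with vertex set $\Z_N$ and
$N$ large. Let $r$ be the least integer with $k^r\geq N^\varepsilon$.
The colors are $0,\dots,k-1$.

\emph{Step 1: the graph.} The graph $G$ consists of $M=NR$
\emph{strands}, indexed by $(i,\rho)\in\Z_N\times\Z_R$ and also
numbered, in any way, by the residues modulo $M$. The strands
$(i,\rho)$ and $(j,\rho')$ are called \emph{adjacent} if $\rho=\rho'$
and $ij$ is an edge of $H$.

A strand has one layer of nodes at each \emph{position} $1,\dots,L$,
where $L$ is a multiple of $M$ fixed below. A layer is either
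\emph{thin} (one node) or \emph{thick} ($k$ nodes). Each node has an
edge to every node in the next layer of its strand. The positions
$1,\dots,r+1$ and $L$ are \emph{common}: all strands are thin there. A
\emph{straight} edge leads from the last node of $(i,\rho)$ to the
first node of $(i,\rho+1)$. A \emph{switch} edge leads from the last
node of $(i,R-1)$ to the first node of $(i+1,0)$. Thus $G$ is strongly
connected and has out-degree at most $k$.

The other positions are of three kinds. The layers listed below are
thin and carry a label $0$ or $1$; all remaining layers are thick.
\begin{itemize}
\item Any two distinct nonadjacent strands have a \emph{private}
position, where one has the label $0$ and the other the label $1$.
\item There are four groups of \emph{probes}. For each strand $x$ and
each residue $a$ modulo $M$, each group has a position congruent to $a$
where $x$ has the label $0$. We call it a probe of $x$.
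\item Every other position $p$ is a \emph{background} position, where
the strand number $p\bmod M$ has the label $1$.
\end{itemize}

We call the probes and the private positions \emph{special}, and we
place them as follows. List them with the four groups one after the
other and the private positions last. Let $z\leq5M^2$ be their number,
and let $a_j\in\{0,\dots,M-1\}$ be the residue required of the $j$th,
with $a_j=0$ for a private position. The $j$th special position is
$p_j$, where
\[
W=(r+4)M,\quad s_j=j+2zj^2,\quad p_j=Ws_j+a_j,\quad L=2W(s_z+1).
\]
The graph has polynomial size, and the four groups lie in disjoint
intervals. For $j\neq j'$, the difference $p_j-p_{j'}$ determines
$s_j-s_{j'}$. This determines $j-j'$, by reduction modulo $2z$, and
then $j+j'$. Since $L>2p_z$, these differences are distinct modulo $L$.
Moreover, special positions are at cyclic distance more than $r+2$ from
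each other, while the common positions form a cyclic interval of $r+2$
positions. Reading positions modulo $L$, we obtain:
\begin{quote}
$(*)$ For each $s\not\equiv0\pmod L$, there is at most one probe $p$
such that $p+s$ is special, and at most one such that $p+s$ is common.
\end{quote}

\emph{Step 2: standard colorings.} Suppose that each strand $x$ is
given a word $\varphi(x)$ of $r$ colors. Let the edges entering its
layers $2,\dots,r+1$ spell $\varphi(x)$. Color the straight edges and
the edges entering position $L$ by $0$, and the switch edges by $1$. An
edge entering a labeled layer gets the label as its color. Number the
nodes of each thick layer from $0$ to $k-1$, and give the color $c$ to
the edges entering node number $c$. This \emph{standard} coloring is
deterministic. It has the following property:
\begin{quote}
$(**)$ If one path of an ambiguous pair crosses a strand $x$ from
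position $1$ to position $L$, then the other path simultaneously
crosses a strand $y$ that is adjacent to $x$ and has
$\varphi(y)=\varphi(x)$.
\end{quote}
Indeed, every edge advances the position by one modulo $L$. So there is
a constant $s$ such that the second path is at position $p+s$ when the
first is at position $p$.

Suppose that $s\not\equiv0$. While the first path crosses $x$, the
second leaves a strand only once. Hence, for at least three of the four
groups, the second path stays in one strand $y$ while the first goes
through the group. In each of these groups choose the probe $p$ of $x$
for which $p+s$ is congruent modulo $M$ to the number of the
corresponding strand $y$. By $(*)$, for one of these three probes $p+s$
is a background position. On entering $p$ the first path sees the color
$0$, while the second sees the color $1$. This is a contradiction.

So $s\equiv0$, and the second path crosses a single strand $y$. We have
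$y\neq x$ because the first layer is thin. The two strands have no
private position, since they would show different colors there, and so
they are adjacent. Finally $\varphi(x)=\varphi(y)$, and $(**)$ is
proved.

Assume now that $\chi(H)\leq N^\varepsilon$. Color $H$ properly with
the $k^r$ words of length $r$, and let $\varphi(i,\rho)$ be the word of
$i$. Every path of length $2L$ crosses a strand, so by $(**)$ no pair
of that length is ambiguous. Thus $G$ has an observable coloring with
$k$ colors and localization time at most $2L$.

\emph{Step 3: arbitrary colorings.} Assume that
$\chi(H)\geq N^{1-\varepsilon}$, and consider any deterministic
coloring of $G$ with $k$ colors. For a strand $x$, let $\psi(x)$ be the
word of length $r+1$ on the straight edge entering $x$ and on the $r$
edges that follow. Partition the vertices $i$ of $H$ according to
$(\psi(i,1),\dots,\psi(i,C))$, the second index being read modulo $R$.
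There are at most $k^{(r+1)C}=O(N^{\varepsilon C})$ classes.

Some class contains a clique of size $q+1$. Indeed, by the
Erd\H os--Szekeres bound on Ramsey numbers \cite{ES}, a graph with $m$
vertices and no such clique has an independent set of size
$\lfloor m^{1/q}\rfloor$. Removing such sets repeatedly colors it with
$O(m^{1-1/q})$ colors. If no class contained the clique, we would get
$\chi(H)=O(N^{\varepsilon C+1-1/q})$, which is less than
$N^{1-\varepsilon}$ for large $N$.

For each vertex $i$ of the clique, place an agent at the last node of
the strand $(i,0)$. We move the agents simultaneously, so that they all
see the same colors. They first take the straight edges and the next
$r$ edges, on which the colors agree by the choice of the class. Their
strands are pairwise adjacent, so at each of the positions
$r+2,\dots,L-1$ at most one agent has to enter a thin layer. If there
is such an agent, let $c$ be the color of the only edge available to
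it; otherwise let $c=0$. Every other agent faces a thick layer, and so
has $k$ outgoing edges with distinct colors. It takes the one of color
$c$.

On entering position $L$ every agent has a single edge available, and
the colors may differ. We keep only the agents that see a most frequent
color. Out of $k^j+1$ agents, at least $k^{j-1}+1$ are kept. We repeat
the procedure in the next strands, $C$ times in all, and at least two
agents remain. They never use a switch edge, so they are never in the
same strand. Their paths form an ambiguous pair of length $CL$.

When $C=R=1$ this pair is closed, so no coloring of $G$ with $k$ colors
is observable. Together with Step 2, this proves NP-hardness. The last
assertion of the theorem is the case $k=2$.
\end{proof}

The same graphs show that minimizing the localization time is hard for
a reason of its own, which persists when finding an observable coloring
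is not an issue.

\begin{theo}\label{th-time}
Fix $k\geq2$ and $c\geq1$. Given a strongly connected graph together
with an observable coloring with $k$ colors, it is NP-hard to
approximate within the factor $c$ the least localization time among all
its colorings with $k$ colors.
\end{theo}

\begin{proof}
Use the previous construction with an integer $C>2c$ and with
$R=\lceil1/\varepsilon\rceil$. Since $k^{rR}\geq N$, we can choose
$\varphi$ so that the map
$i\mapsto(\varphi(i,0),\dots,\varphi(i,R-1))$ is injective. Every path
of length $2RL$ crosses consecutively the strands
$(i,0),\dots,(i,R-1)$ for some $i$. By $(**)$, the other path of an
ambiguous pair would cross $(j,0),\dots,(j,R-1)$ for some $j\neq i$
with the same words $\varphi$, which is impossible. So this standard
coloring is observable whatever $H$ is, and we supply it with $G$.

By Step 2, the least localization time is at most $2L$ if
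$\chi(H)\leq N^\varepsilon$. By Step 3, it exceeds $CL>2cL$ if
$\chi(H)\geq N^{1-\varepsilon}$.
\end{proof}

\section{Conclusion and future work}\label{sec-conc}

Making a graph observable by coloring its edges is NP-complete, already
with two colors. The minimal number of colors is nevertheless
determined by out-degrees and closed paths up to a square, and up to a
constant factor when the out-degree is bounded. The best localization
time with $k$ colors cannot be approximated within a constant unless
P${}={}$NP, but it can be matched with $5k^4$ colors.

We have not determined the exact approximability of $k^*$: a wide gap
separates the factor $3/2$ of Theorem \ref{th-np} from Corollary
\ref{cor-approx}. Is a constant factor possible for unbounded
out-degree? By Theorem \ref{th-lower}, the ratio $k^*/\lambda$ can be
as large as $\Delta^{1-o(1)}$ and $n^{1/5-o(1)}$, so this would require
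a better lower bound than $\lambda$. Do $O(\Delta\lambda)$ colors
always suffice? And can the colorings of Section \ref{sec-algo} be
found deterministically, or be given a logarithmic localization time?

\end{document}
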